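\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\piref}{\pi^{\mathsf{ref}}}
\newcommand{\kl}[2]{\mathsf{KL}(#1\|#2)}
\newcommand{\subopt}{\mathrm{SubOpt}}
\newcommand{\gap}{\mathrm{Gap}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
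\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\fM}{\mathfrak M}
\newcommand{\sD}{\mathsf D}
\newcommand{\sW}{\mathsf W}
\newcommand{\br}{\mathbf r}
\newcommand{\by}{\mathbf y}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Sample Complexity of Offline KL-Regularized\\ Bandits with Arbitrary Reward Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharp guarantees for offline learning with a Kullback--Leibler (KL) regularizer concern tabular rewards or the hardest class of a given size, and the class-by-class theory of offline bandits assumes convexity. Most reward models are not convex, and the single-policy concentrability assumption itself destroys convexity. We treat an arbitrary reward class $\cR$. Our main result is that the minimax suboptimality gap with $n$ samples is at most $\omega(O(n^{-1}\log^2 n))+n^{-1}$, where $\omega(\tau)$ is the largest gap that a $\tau$-sub-Gaussian prior on $\cR$ forces on a learner \emph{with no data}. A converse shows that the resulting sample size is optimal up to a square, and up to $\sqrt{\log|\cR|}$ for finite classes, apart from logarithms and a factor $1+\eta$ in the accuracy, where $\eta^{-1}$ is the regularization strength. Both ends of this range are attained, whereas local entropy can be off by an unbounded factor. As a consequence, the worst-case rate under single-policy concentrability $C$ is $\tilde\Theta(\min\{\eta\gamma_n^2,\gamma_n\})$ for \emph{every} function class, where $\gamma_n$ solves $n\gamma^2=C\,\fat(\gamma)$ and $\fat$ is the fat-shattering dimension. Finally, for sub-Gaussian noise that need not be independent, we characterize learnability of every class up to a universal constant in the noise level.
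\end{abstract}

\section{Introduction}

Offline policy optimization usually penalizes the KL divergence from a reference policy $\piref$, most visibly in the fine-tuning of language models \citep{rafailov2023}. Measured by the regularized objective, the suboptimality gap can decay like $n^{-1}$ \citep{zhao2025sharp,zhao2026towards}. \citet{ji2026} settled the tabular case. With $S$ contexts, $A$ arms and single-policy concentrability $C$, the minimax rate is $\tilde\Theta(\min\{\eta SAC/n,\sqrt{SAC/n}\})$. They left open general function approximation and non-independent noise.

The best general tools for a given reward class need the class to be convex \citep{donoho1991,chen2024,dem2027}. This excludes sparse models, low-rank models and neural networks of a fixed size. It even excludes the tabular class of \citet{ji2026}, since the average of two rewards with well-covered optimal policies can have a badly covered one. Without convexity, the known upper and lower bounds differ by a factor $\log|\cR|$ \citep{foster2021}, which may be infinite. This leaves a basic question open.
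\begin{center}
\emph{Which reward classes can be learned offline under KL regularization, and from how many samples?}
\end{center}
We answer this question up to polynomial factors for every fixed problem. In the worst-case sense of \citet{ji2026}, we answer it up to logarithmic factors for every function class. Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item We show that every hard offline problem contains a hard \emph{sub-Gaussian prior} (Theorem~\ref{thm:upper}). Let $\sD(\epsilon)$ be the supremum of $1/\tau$ over the $\tau$-sub-Gaussian priors on $\cR$ for which no fixed policy is $\epsilon$-optimal on average. Then $\tilde O(\sD(\epsilon)+1)$ samples suffice for accuracy $2\epsilon$. The class is arbitrary, and the hidden factor involves neither $S$, $A$, $\eta$ nor any covering number. The proof uses a new localization scheme that turns any prior into a nearly sub-Gaussian posterior in logarithmically many rounds.

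\item We prove a converse of order $\max\{\sqrt{\sD},\sD/\sqrt{\log|\cR|}\}$ (Theorem~\ref{thm:lower}). The square root cannot be removed in general, and it disappears for convex classes. There are also classes with constant local entropy on which our upper bound is tight and arbitrarily large (Proposition~\ref{prop:ends}).

\item We determine the minimax rate under single-policy concentrability for every function class, in both regularization regimes (Theorems~\ref{thm:fat-upper} and~\ref{thm:fat-lower}). The factor $SA$ is replaced by the fat-shattering dimension, at a scale set by the effective sample size $n/C$.

\item As a by-product, we characterize learning under dependent sub-Gaussian noise by a Gaussian width, for every class and with no logarithmic loss (Theorem~\ref{thm:dependent}).
\end{itemize}
Table~\ref{tab:main} compares these results with earlier ones.

\begin{table}[t]
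\centering
\caption{Bounds for offline bandits, with logarithms suppressed. $D^2_{\pi^*}$ is the coverage coefficient of \citet{zhao2026towards}, $N_\cR$ is a covering number and $n^*$ is the sample complexity. The last three rows give the ratio between the upper and lower bounds on $n^*$ for a fixed class. The last row allows a factor $O(1+\eta)$ in the accuracy. The two rows above it also cover interactive problems.}
\vspace{1ex}
\small
\begin{tabular}{llll}
\toprule
Type & Reference & Class & Result\\
\midrule
Rate & \citet{ji2026} & tabular & $\Theta(\min\{\eta SAC/n,\sqrt{SAC/n}\})$\\
 & \citet{zhao2026towards} & small entropy & $O(\eta D^2_{\pi^*}\log N_\cR/n)$\\
 & \citet{zhao2026towards} & one hard class & $\Omega(\eta C\log N_\cR/n)$\\
 & This work & every class & $\Theta(\min\{\eta\gamma_n^2,\gamma_n\})$\\
\midrule
Ratio & \citet{foster2021} & finite & $\log|\cR|$\\
 & \citet{chen2024} & convex & $\mathrm{poly}(n^*)$\\
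 & This work & every class & $\min\{n^*,\sqrt{\log|\cR|}\}$\\
\bottomrule
\end{tabular}
\label{tab:main}
\end{table}

\paragraph{Notation.} The sets $\cS$ and $\cA$ are finite, of sizes $S$ and $A$. We write $x\lesssim y$ if $x\le cy$ for a universal constant $c$. The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ suppress polylogarithmic factors. Entropy $H$ and mutual information $I$ are in nats, and $\mathsf H^2(P,Q)=\sum(\sqrt p-\sqrt q)^2$. We put $\psi(t)=\min\{\eta t,\sqrt t\}$, which is concave and increasing.

\section{Related Work}

\paragraph{KL-Regularized Offline Learning.}
\citet{zhao2025sharp} obtained the $n^{-1}$ rate under uniform coverage. \citet{zhao2026towards} used pessimism to reduce this to single-policy coverage, and \citet{ji2026} made the tabular bounds tight. Later work treats tabular Markov decision processes \citep{hao2026,liu2026}. In regression under covariate shift, the effective sample size $n/C$ appears for kernel classes in \citet{ma2023}. \citet{amortila2024} showed that a uniformly small error need not be multiplied by $C$, and Theorem~\ref{thm:fat-upper} uses the same observation.

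\paragraph{Characterizations of Minimax Risk.}
Local entropy determines the risk when the loss matches the information distance \citep{yang1999,neykov2022}. In offline learning it does not match. For linear functionals over convex classes, the two-point modulus of continuity is tight \citep{donoho1991,polyanskiy2019}, and \citet{cai2004} extend this to finite unions of convex sets. Our modulus replaces the two points by a sub-Gaussian prior. The decision-estimation coefficient \citep{foster2021,chen2024} is an interactive form of the two-point modulus. The closest work is the preprint \citet{dem2027}, which studies offline bandits over compact convex classes through a local decision entropy. Like us, it passes to the Bayes risk by a minimax theorem. For nonconvex problems, it is classical that lower bounds need mixtures and that collisions can save a square root \citep{ingster2003,paninski2008}.

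\paragraph{Decomposition of Measures.}
Any measure can be split into weakly correlated or concentrated pieces at a controlled cost in entropy \citep{austin2018,eldan2020,elalaoui2022}. We need more: the piece must be selected from noisy data, and its sub-Gaussian constant must be nearly at the noise level. Our potential is a rate--distortion Lagrangian \citep{berger1971}. We analyze it with PAC-Bayesian and information-theoretic generalization arguments \citep{catoni2007,russo2016}. Improving a reference model until no test helps is also the idea behind the characterization of statistical query complexity by \citet{feldman2017}.

\section{Preliminaries}\label{sec:prelim}

A problem consists of a context distribution $\rho$, a reference policy $\piref>0$, a parameter $\eta>0$ and a class $\cR\subseteq[0,1]^{\cS\times\cA}$. The learner knows all four. The dataset $\cD=\{(x_i,y_i)\}_{i=1}^n$ is i.i.d., with $x_i=(s_i,a_i)\sim\rho\times\piref$ and $y_i=r^*(x_i)+\varepsilon_i$. Given $x_i$, the noise $\varepsilon_i$ is centered and $1$-sub-Gaussian. An \emph{instance} is a reward $r^*\in\cR$ together with the noise laws. The objective under a reward $r$ is
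\[
J_r(\pi)=\E_{(s,a)\sim\rho\times\pi}\Big[r(s,a)-\eta^{-1}\log\frac{\pi(a|s)}{\piref(a|s)}\Big].
\]
It is maximized by $\pi_r(\cdot|s)\propto\piref(\cdot|s)e^{\eta r(s,\cdot)}$, and
\begin{equation}\label{eq:subopt}
\subopt_r(\pi):=J_r(\pi_r)-J_r(\pi)=\eta^{-1}\E_{s\sim\rho}\kl{\pi(\cdot|s)}{\pi_r(\cdot|s)}.
\end{equation}
We write $\ip fg=\E_{\rho\times\piref}[fg]$ and $\|f\|^2=\ip ff$.

\paragraph{Concentrability.}
The single-policy concentrability of $r$ is $C^{\pi_r}=\max_{s,a}\pi_r(a|s)/\piref(a|s)$. Since $\cR$ is arbitrary, a promise $C^{\pi_r}\le C$ can simply be built into it. This promise is not convex. Take one rare arm of reward $1$, and two equally frequent arms with rewards $(1,0)$ or $(0,1)$. Both rewards have concentrability at most $2$. Their average has concentrability close to $e^{\eta/2}$ if the first arm is rare enough.

\paragraph{Minimax Risk.}
Let $\fM_n(\cR)=\inf_{\mathtt{Alg}}\sup\E[\subopt_{r^*}(\mathtt{Alg}(\cD))]$, where the supremum is over instances. The sample complexity is $n^*(\epsilon)=\min\{n\ge1:\fM_n(\cR)\le\epsilon\}$.

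\paragraph{Sub-Gaussian Modulus.}
A \emph{prior} is a finitely supported distribution $\nu$ on $\cR$. Its mean is $\bar r_\nu$, and $\Var(\nu)=\E_\nu\|r-\bar r_\nu\|^2\le1/4$. Its risk without data is
\[
\gap(\nu)=\min_\pi\E_{r\sim\nu}[\subopt_r(\pi)]\in[0,1].
\]
Since $J_r$ is affine in $r$, the minimum is attained at $\pi_{\bar r_\nu}$.

\begin{definition}\label{def:modulus}
A prior $\nu$ is \emph{$\tau$-sub-Gaussian} if $\E_\nu\exp\ip h{r-\bar r_\nu}\le\exp(\tau\|h\|^2/2)$ for every $h:\cS\times\cA\to\RR$. With $\sup\emptyset=0$, we define
\[
\omega(\tau)=\sup\{\gap(\nu):\nu\text{ is $\tau$-sub-Gaussian}\},\qquad
\sD(\epsilon)=\sup\{1/\tau:\omega(\tau)>\epsilon\}.
\]
\end{definition}

The definition mentions neither datasets nor algorithms. It covers the priors behind the three classical lower bound methods: two rewards at distance $2\sqrt\tau$, a hypercube with orthogonal edges of that length, and $M$ orthogonal perturbations of length $c\sqrt{\tau\log M}$. It also covers priors whose mean is far from every member of $\cR$, and these are needed for nonconvex classes.

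\section{Algorithm and Suboptimality Analysis}\label{sec:upper}

By the minimax theorem, it suffices to give an algorithm for each distribution over instances. Ours is driven by a potential that measures how far a prior is from being sub-Gaussian. A \emph{hint} is a finitely valued random variable $W$ jointly distributed with $r\sim\nu$. We write $\nu_W$ for the law of $r$ given $W$, and set
\begin{equation}\label{eq:potential}
g_\tau(W)=\frac1{2\tau}\E\big\|\E[r|W]-\bar r_\nu\big\|^2-I(r;W),\qquad G_\tau(\nu)=\max_W g_\tau(W).
\end{equation}
The maximum is attained, and $G_\tau(\nu)=0$ exactly when $\nu$ is $\tau$-sub-Gaussian (Lemma~\ref{lem:basic}).

The learner cannot see a hint $Z$, but it can imitate one. Let $q$ be the law of $Z$, and let $h_z=\E[r|Z=z]-\bar r_\nu$. Given $m$ fresh samples, draw $W$ with
\begin{equation}\label{eq:gibbs}
\Pr(W=z\mid\text{samples})\propto q(z)\exp(\hat F_z/\tau),\qquad
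\hat F_z=\frac1m\sum_{i=1}^m h_z(x_i)\big(y_i-\bar r_\nu(x_i)\big)-\frac12\|h_z\|^2.
\end{equation}
The imitation is as good as the original after a small shift of the scale.

\begin{lemma}\label{lem:imitate}
Let $\tau\ge8/m$, and let the noise be sub-Gaussian with variance proxy $5/4$. For every hint $Z$, the variable $W$ in~\eqref{eq:gibbs} satisfies $g_{\tau-4/m}(W)\ge g_\tau(Z)$.
\end{lemma}

\begin{algorithm}[t]
\caption{Sub-Gaussian Localization}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE a finitely supported distribution over instances, dataset $\cD$, number of rounds $L\le n$
\STATE Split $\cD$ into $L$ batches of size $m=\lfloor n/L\rfloor$. Let $\tau_j=4(j+1)/m$, and let $\nu_0$ be the law of $r^*$
\FOR{$j=1,\dots,L$}
\IF{$G_{\tau_j}(\nu_{j-1})\le\frac12G_{\tau_{j-1}}(\nu_{j-1})$}
\STATE Let $W_j$ be a constant
\ELSE
\STATE Take a hint attaining $G_{\tau_j}(\nu_{j-1})$ and draw $W_j$ by~\eqref{eq:gibbs} on batch $j$, with $\tau=\tau_j$
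\ENDIF
\STATE Discard the batch, and let $\nu_j$ be the law of $r^*$ given $W_1,\dots,W_j$
\ENDFOR
\ENSURE $\hat\pi(\cdot|s)\propto\piref(\cdot|s)\exp(\eta\,\bar r_{\nu_L}(s,\cdot))$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} repeats this step, and each round halves the expected potential. This gives our main theorem.

\begin{theorem}\label{thm:upper}
For every problem and all integers $n,L\ge1$,
\[
\fM_n(\cR)\le\omega\Big(\frac{32L^2}{n}\Big)+\sqrt{n2^{-L}}.
\]
In particular, the last term is at most $1/n$ for $n\ge2$ and $L=\lceil3\log_2n\rceil$.
\end{theorem}

The theorem reduces upper bounds to a calculation with a single sub-Gaussian random vector. We now carry out this calculation in the worst-case formulation of \citet{ji2026}, for an arbitrary function class $\cF\subseteq[0,1]^\cZ$.

An \emph{$\cF$-problem with coverage $C$} consists of any $(\cS,\cA,\rho,\piref)$, a feature map $\phi:\cS\times\cA\to\cZ$, a known scale $w:\cS\times\cA\to[0,1]$ and a known offset $b:\cS\times\cA\to\RR$. Its class $\cR$ contains the functions $r_f=w\cdot(f\circ\phi)+b$, $f\in\cF$, that take values in $[0,1]$ and have concentrability at most $C$. Plain realizability is the case $w=1$, $b=0$. Let $\fM_n(\cF,C)$ be the supremum of $\fM_n(\cR)$ over these problems.

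Recall that $\fat(\gamma)$ is the largest $d$ for which there are points $z_1,\dots,z_d$ and levels $t_1,\dots,t_d$ with the following property. For each $\sigma\in\{\pm1\}^d$, some $f\in\cF$ has $\sigma_i(f(z_i)-t_i)\ge\gamma$ for all $i$. Put
\[
\gamma_n=\sup\{\gamma>0:n\gamma^2\le C\,\fat(\gamma)\}.
\]
To exclude degenerate classes, we assume that two members of $\cF$ differ by at least $2/\sqrt n$ at some point. Then $n^{-1/2}\le\gamma_n\le1/2$.

\begin{theorem}\label{thm:fat-upper}
For every such $\cF$, every $\eta\ge1$ and every $C\ge1$, we have $\fM_n(\cF,C)\lesssim\psi(\gamma_n^2\log^4n)$. That is:
\begin{itemize}[leftmargin=*]
\item for large regularization, $\eta\gamma_n\le1$, the minimax risk is $\tilde O(\eta\gamma_n^2)$;
\item for small regularization, $\eta\gamma_n\ge1$, it is $\tilde O(\gamma_n)$.
\end{itemize}
\end{theorem}

\begin{remark}
The tabular class has $\fat\le SA$, which recovers the rate of \citet{ji2026}. A $d$-dimensional linear class gives $\tilde O(\eta Cd/n)$, whereas the bound $\tilde O(\eta D^2_{\pi^*}d/n)$ of \citet{zhao2026towards} can be as large as $\tilde O(\eta Cd^2/n)$. If $\fat(\gamma)\asymp\gamma^{-p}$, the fast rate is $\eta(C/n)^{2/(2+p)}$. Bounding the regression error and then changing measure gives only $\eta Cn^{-2/(2+p)}$, which is worse by $C^{p/(2+p)}$.
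\end{remark}

\section{Hardness Results}\label{sec:lower}

We first show that every sub-Gaussian prior with a large gap is hard, whatever the class. We allow $\log|\cR|=\infty$.

\begin{theorem}\label{thm:lower}
Let $\nu$ be a $\tau$-sub-Gaussian prior with $\gap(\nu)\ge\epsilon>0$. Put
\[
\iota=\big\lceil\log_2\big(64A(1+\eta^{-1})/\epsilon\big)\big\rceil,\qquad
\kappa=n\tau\iota\big(\iota+\min\{n,\ n\tau\log|\cR|\}\big).
\]
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\kappa\le1/2000$, then $\fM_n(\cR)\ge\epsilon/(64(1+\eta))$.
\item If $\kappa\le1/(2000A)$, then $\fM_n(\cR)\ge\epsilon/10$.
\end{enumerate}
\end{theorem}

Part (a) suits large regularization, and it depends on $A$ only logarithmically. Part (b) remains useful as $\eta\to\infty$. Solving Theorems~\ref{thm:upper} and~\ref{thm:lower} for $n$ gives the characterization.

\begin{corollary}\label{cor:main}
For every problem and every $\epsilon\in(0,1)$, with $\sD=\sD(\epsilon)$,
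\begin{gather*}
n^*(2\epsilon)\lesssim(\sD+1)\log^2\frac{\sD+2}\epsilon,\\
n^*\Big(\frac{\epsilon}{65(1+\eta)}\Big)\gtrsim\frac1{\iota^2}\max\Big\{\sqrt\sD,\frac{\sD}{\sqrt{1+\log|\cR|}}\Big\},
\qquad
n^*\Big(\frac\epsilon{11}\Big)\gtrsim\frac1\iota\sqrt{\frac\sD A}.
\end{gather*}
\end{corollary}

The next result shows that both ends of this range occur.

\begin{proposition}\label{prop:ends}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\cR$ is convex, then $\omega(1/(6n))\le L\,\fM_n(\cR)+\sqrt{n2^{-L}}$ for all $n,L\ge1$.
\item Let $A$ be large, $S=1$, $\piref$ uniform and $\eta\ge100\log A$. There are classes $\cR_1,\cR_2$, each with $\log|\cR_i|\le A$ and $\sD(0.1)=\tilde\Theta(A)$, such that
\[
n^*(0.1)\lesssim\sqrt A\ \text{ for }\cR_1,\qquad n^*(0.1)\gtrsim A\ \text{ for }\cR_2.
\]
In both classes, every reward has a $0.01$-optimal policy among two fixed policies, and one of these suffices on any ball of radius $1/13$.
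\end{enumerate}
\end{proposition}

Part (a) is a consistency check. In the convex case, which \citet{dem2027} treats with a different quantity, Theorem~\ref{thm:upper} loses only logarithms. In part (b), the logarithm of the number of policies needed on a ball, divided by its squared radius, is bounded by a constant. So neither the two-point modulus nor local policy entropy detects any hardness, although $\cR_2$ needs $\Omega(\log|\cR_2|)$ samples.

In the worst-case formulation there is no square-root loss, even for nonconvex classes.

\begin{theorem}\label{thm:fat-lower}
For every $\cF$ as in Theorem~\ref{thm:fat-upper} and every $2\le C\le e^{\eta/2}$, we have $\fM_n(\cF,C)\gtrsim\psi(\gamma_n^2/\log^2n)$. Hence
\[
\fM_n(\cF,C)=\tilde\Theta\big(\min\{\eta\gamma_n^2,\ \gamma_n\}\big).
\]
\end{theorem}

\begin{remark}
Some restriction on $C$ is needed, because $C^{\pi_r}\le e^\eta$ always holds. The hard problem uses the known scale and offset to put competing arms on the same level. The upper bound holds with or without them.
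\end{remark}

\section{Proof Overview}\label{sec:overview}

\subsection{Mechanism behind the Upper Bound}

Suppose an oracle revealed a hint attaining $G_\tau(\nu)$. No further hint could then have positive gain, so the posterior would be $\tau$-sub-Gaussian and the Bayes risk would be at most $\omega(\tau)$. The task is to replace the oracle by data.

Conditioning on a whole batch is wasteful in terms of~\eqref{eq:potential}, since most of its information may barely move the mean. The rule~\eqref{eq:gibbs} keeps a single index. The information that this index has about the batch splits as $I(r;W)+I(\text{batch};W|r)$. The first term is the cost charged by the potential. The second term pays for overfitting the noise, which is why Lemma~\ref{lem:imitate} loses no multiplicative factor.

The lemma does shift the scale, and the potential can be much larger at the shifted scale. A dichotomy handles this. If moving from $\tau_{j-1}$ to $\tau_j$ already halves the potential, we do nothing. Otherwise the two potentials are comparable, and one batch halves the larger one. The potential starts below $n$, so $O(\log n)$ rounds suffice. The posteriors are always supported on $\cR$, so convexity is never needed.

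\subsection{Proof Outline of the Lower Bounds}

Under a $\tau$-sub-Gaussian prior, learning $I$ nats moves the posterior mean by at most $\sqrt{2\tau I}$ in root mean square. For two-valued rewards, the law of the next sample depends only on that mean. The whole dataset is therefore within KL divergence $O(n\tau I)$ of data generated by the single reward $\bar r_\nu$. We have $I\lesssim n$ and $I\lesssim n\tau\log|\cR|$, which give the two thresholds in Corollary~\ref{cor:main}. The same holds after conditioning on any event that is not too rare. So the data cannot rule out a tail of any $\pi_r(a|s)$, and the posterior keeps a fixed fraction of the gap.

For Theorem~\ref{thm:fat-lower}, a shattered set is not enough, since the amount by which a function exceeds the margin at one point may reveal its signs elsewhere. We first extract a nearly exact hypercube, and then use the two-armed construction of \citet{zhao2026towards}.

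\section{Conclusion and Future Work}

Sub-Gaussian priors control offline KL-regularized learning for every reward class. They determine the sample complexity of a fixed problem up to the polynomial factors in Corollary~\ref{cor:main}, and they give the worst-case rate of every function class up to logarithms. We do not obtain a formula that is tight up to logarithms for every fixed nonconvex problem with independent noise. Proposition~\ref{prop:ends} shows that $\omega$ is not such a formula. Our upper bounds are also purely statistical: the minimax rule may depend on $\rho$, and we do not show how to compute it efficiently. Unknown transition dynamics are another natural next step.

\appendix

\section{Proof of Theorems in Section~\ref{sec:upper}}

\subsection{Properties of the Potential}

\begin{lemma}\label{lem:basic}
Let $\nu$ be a prior and $\tau>0$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
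\item The maximum in~\eqref{eq:potential} is attained. It is nonincreasing in $\tau$ and lies in $[0,1/(8\tau)]$. Every hint $W$ satisfies $\E\,G_\tau(\nu_W)\le G_\tau(\nu)-g_\tau(W)$.
\item The following are equivalent: $\nu$ is $\tau$-sub-Gaussian; $G_\tau(\nu)=0$; and
\begin{equation}\label{eq:transport}
\|\bar r_{\nu'}-\bar r_\nu\|^2\le2\tau\,\kl{\nu'}{\nu}\quad\text{for all }\nu'\ll\nu.
\end{equation}
\item Every hint $W$ satisfies $\gap(\nu)\le\E\,\gap(\nu_W)+\sqrt{I(r;W)/2}$.
\item $\gap(\nu)\le\omega(2\tau)+\sqrt{G_\tau(\nu)/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $U(\nu)=\Var(\nu)/(2\tau)-H(\nu)$. Then $g_\tau(W)=U(\nu)-\E\,U(\nu_W)$. Hints correspond to representations of $\nu$ as a finite mixture. The function $U$ is continuous on the simplex over the support of $\nu$, so the convex hull of its graph is compact and the maximum is attained. Monotonicity and the two bounds follow from~\eqref{eq:potential}. For the last claim, refine $W$ by an optimal hint for each $\nu_W$. The refined hint has gain $g_\tau(W)+\E\,G_\tau(\nu_W)$.

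(ii) By Lemma~\ref{lem:standard}(a), $\nu$ is $\tau$-sub-Gaussian if and only if
\[
\ip h{\bar r_{\nu'}-\bar r_\nu}-\tau\|h\|^2/2\le\kl{\nu'}\nu\quad\text{for all }h,\nu'.
\]
Maximizing over $h$ gives~\eqref{eq:transport}. Averaging~\eqref{eq:transport} over $\nu'=\nu_W$ gives $G_\tau(\nu)=0$. Conversely, write $\nu=p\nu'+(1-p)\nu''$ for small $p>0$. The corresponding binary hint has gain
\[
p\big(\|\bar r_{\nu'}-\bar r_\nu\|^2/(2\tau)-\kl{\nu'}\nu\big)+O(p^2).
\]
So $G_\tau(\nu)=0$ implies~\eqref{eq:transport}.

(iii) Let $\pi^W$ attain $\gap(\nu_W)$, and let $W'$ be a copy of $W$ that is independent of $r$. The regularizer has the same expectation at $\pi^W$ and at $\pi^{W'}$. The reward term lies in $[0,1]$. By Pinsker's inequality, $\E J_r(\pi^W)-\E J_r(\pi^{W'})\le\sqrt{I(r;W)/2}$. Finally, $\gap(\nu)\le\E\,\subopt_r(\pi^{W'})$.

(iv) Let $Z$ attain $G_{2\tau}(\nu)$. By (i), $G_{2\tau}(\nu_Z)=0$ almost surely, so $\gap(\nu_Z)\le\omega(2\tau)$ by (ii). Moreover,
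\[
G_\tau(\nu)\ge g_\tau(Z)=2g_{2\tau}(Z)+I(r;Z)\ge I(r;Z).
\]
Now apply (iii).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:imitate}}

Write $\bar r=\bar r_\nu$ and $\tau'=\tau-4/m$, and let $B$ denote the batch. Put
\[
F_z(r)=\ip{h_z}{r-\bar r}-\tfrac12\|h_z\|^2,\qquad \xi_z=\hat F_z-F_z(r).
\]
Then $\E[\xi_z|r]=0$. We first bound its moment generating function. Fix the instance and a point $x$. Let $t=h_z(x)/(m\tau)$ and $\delta=r(x)-\bar r(x)$, so that $|t|\le1/8$ and $|\delta|\le1$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
\[
\E\big[e^{t(y-\bar r(x))}\,\big|\,x\big]\le e^{t\delta+5t^2/8}\le1+t\delta+2t^2.
\]
Average over $x$, use $1+u\le e^u$, and multiply over the $m$ samples. The resulting bound depends on the instance only through $r$, so
\begin{equation}\label{eq:mgf}
\log\E\big[e^{\xi_z/\tau}\,\big|\,r\big]\le\frac{2\|h_z\|^2}{m\tau^2}.
\end{equation}

Next, $\E F_Z(r)=\frac12\E\|h_Z\|^2$. Therefore
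\begin{align*}
g_\tau(Z)=\E F_Z(r)/\tau-\E\,\kl{P_{Z|r}}q
&\le\E\log\sum_zq(z)e^{F_z(r)/\tau}\\
&\le\E\log\sum_zq(z)e^{\hat F_z/\tau}\\
&=\E\hat F_W/\tau-\E\,\kl{P_{W|B}}q\\
&\le\E F_W(r)/\tau-I(r;W)+\big(\E\,\xi_W/\tau-I(B;W|r)\big).
\end{align*}
The first inequality is Lemma~\ref{lem:standard}(a). The second is Jensen's inequality for the log-sum-exp function, given $r$. The equality is the equality case of Lemma~\ref{lem:standard}(a), by~\eqref{eq:gibbs}. The last line uses
\[
\E\,\kl{P_{W|B}}q\ge I(B;W)=I(r;W)+I(B;W|r),
\]
which holds because $W$ is independent of $r$ given $B$.

Apply Lemma~\ref{lem:standard}(a) to the law of $B$ given $(r,W)$, relative to its law given $r$. By~\eqref{eq:mgf}, the term in parentheses is at most $2\E\|h_W\|^2/(m\tau^2)$. With $d_W=\E[r|W]-\bar r$, we obtain
\[
g_\tau(Z)\le\E\Big[\frac{\ip{h_W}{d_W}}\tau-\frac{\tau'\|h_W\|^2}{2\tau^2}\Big]-I(r;W)
\le\frac{\E\|d_W\|^2}{2\tau'}-I(r;W)=g_{\tau'}(W).
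\]
This proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Round each $y_i$ at random to an adjacent integer, without bias. The noise then has variance proxy $5/4$, and there are countably many datasets. The maps from datasets to policies form a compact convex set in the product topology. On this set, the risk under each instance is convex, and it is continuous by dominated convergence. By Lemma~\ref{lem:minimax}, it suffices to bound the Bayes risk of every finitely supported distribution over instances. Randomized rules are allowed, since averaging the output policy does not increase the risk.

By Hoeffding's lemma, every prior is $\frac14$-sub-Gaussian. If $n<L$, the claim therefore holds for the rule that ignores the data. Otherwise run Algorithm~\ref{alg:main}. We claim that
\[
\E\big[G_{\tau_j}(\nu_j)\,\big|\,W_1,\dots,W_{j-1}\big]\le\tfrac12G_{\tau_{j-1}}(\nu_{j-1}).
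\]
In the first branch of the algorithm, this is the condition being tested. In the second branch, batch $j$ is independent of the past given the instance, so Lemma~\ref{lem:imitate} applies conditionally. It gives
\[
g_{\tau_{j-1}}(W_j)\ge G_{\tau_j}(\nu_{j-1})>\tfrac12G_{\tau_{j-1}}(\nu_{j-1}).
\]
The claim now follows from $G_{\tau_j}\le G_{\tau_{j-1}}$ and Lemma~\ref{lem:basic}(i) at scale $\tau_{j-1}$.

Hence $\E\,G_{\tau_L}(\nu_L)\le2^{-L}/(8\tau_0)\le n2^{-L}$. The Bayes risk of the output is $\E\,\gap(\nu_L)$. By Lemma~\ref{lem:basic}(iv) and Jensen's inequality, this is at most $\omega(2\tau_L)+\sqrt{n2^{-L}}$. Since $m\ge n/(2L)$, we have $2\tau_L\le32L^2/n$, and $\omega$ is nondecreasing. \qed

\subsection{Proof of Theorem~\ref{thm:fat-upper}}

Fix an $\cF$-problem and a $\tau$-sub-Gaussian prior $\nu$ with $\tau\lesssim n^{-1}\log^2n$. Since $1/n\le\psi(\gamma_n^2)$, Theorem~\ref{thm:upper} reduces the claim to $\gap(\nu)\lesssim\psi(\gamma_n^2\log^4n)$. Let $\gamma=2\gamma_n$ and $d=\fat(\gamma)$. Then $Cd<n\gamma^2\le n$.

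\paragraph{Step 1: A small net.}
If $d=0$, all functions in $\cF$ are uniformly within $2\gamma$ of each other. We then take a net of size $N=1$ and put $\alpha=0$.

Otherwise put $\alpha=1/n$. Call $f,f'$ \emph{separated} if $|f-f'|\circ\phi>8\gamma$ with probability more than $\alpha$ under $\rho\times\piref$. Given $N\ge2$ pairwise separated functions, draw $M=\lceil2n\log N\rceil$ random points. By a union bound, with positive probability every pair differs by more than $8\gamma$ at one of these points. Lemma~\ref{lem:alon} gives $\log N\lesssim d\log^2(2M/\gamma)$. As $d\le n$ and $\gamma\ge n^{-1/2}$, this forces $\log N\lesssim d\log^2n$. Take a maximal separated set as the net.

\paragraph{Step 2: Splitting the prior.}
For each $r=r_f$ in the support of $\nu$, let $W$ be a net element that is not separated from $f$. Then $r=r_W+e_1+e_2$, with $\|e_1\|_\infty\le8\gamma$ and $\|e_2\|^2\le\alpha$. So $r-\bar r_\nu=u+v$, where
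\[
u=e_1-\E[e_1|W],\qquad v=\big(e_2-\E[e_2|W]\big)+\big(\E[r|W]-\bar r_\nu\big).
\]
Here $\|u\|_\infty\le16\gamma$. The two parts of $v$ are orthogonal in expectation. Also $g_\tau(W)\le0$ and $I(r;W)\le\log N$. Therefore
\[
C\,\E\|v\|^2\le C(\alpha+2\tau\log N)\lesssim\gamma^2\log^4n.
\]

\paragraph{Step 3: Comparing two covered policies.}
Let $r,r'$ be independent draws from $\nu$. With sums over $(s,a)$, put
\[
T=\sum\rho\,(\pi_r-\pi_{r'})(r-r'),\quad
\chi=\sum\rho\,\frac{(\pi_r-\pi_{r'})^2}{\pi_r+\pi_{r'}},\quad
\Delta^2=\sum\rho\,(\pi_r+\pi_{r'})(r-r')^2.
\]
We have $T=\subopt_r(\pi_{r'})+\subopt_{r'}(\pi_r)$. By~\eqref{eq:subopt} and the inequality $(p-q)\log(p/q)\ge(p-q)^2/(p+q)$, we get $\chi\le\eta T$. Also $\chi\le2$, and $T^2\le\chi\Delta^2$ by Cauchy--Schwarz. Hence $T\le2\psi(\Delta^2)$.

Both policies have concentrability at most $C$, so $\Delta^2\le4\|u-u'\|_\infty^2+4C\|v-v'\|^2$. By Step 2 and the concavity of $\psi$,
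\[
\gap(\nu)\le\E\,\subopt_r(\pi_{r'})\le2\psi(\E\Delta^2)\lesssim\psi(\gamma_n^2\log^4n).
\]
This proves the theorem. \qed

\section{Proof of Theorems in Section~\ref{sec:lower}}

In Theorem~\ref{thm:lower} and Proposition~\ref{prop:ends}(a), we let $y\in\{-1/2,3/2\}$, with $\Pr(y=3/2\mid x)=(2r(x)+1)/4$. This has mean $r(x)$, and the noise is $1$-sub-Gaussian. The law $P_r$ of one sample is affine in $r$. Since the probabilities lie in $[1/4,3/4]$, bounding KL by $\chi^2$ gives
\begin{equation}\label{eq:kl-sample}
\kl{P_r}{P_{r'}}\le\tfrac43\|r-r'\|^2,\qquad\text{and hence}\qquad I(r;\cD)\le\tfrac43n\Var(\nu)\quad\text{if }r\sim\nu.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

We bound the Bayes risk of $\nu$ from below. Write $\bar r=\bar r_\nu$ and $\beta=\min\{n,n\tau\log|\cR|\}$. Both hypotheses imply $n\tau\le1$.

\paragraph{Step 1: No likely event is ruled out.}
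Let $E\subseteq\cR$ have $\nu(E)\ge2^{-\iota}$. Let $\nu^E=\nu(\cdot|E)$, and let $P_E$ be the law of $\cD$ under $r\sim\nu^E$. Applying~\eqref{eq:transport} to point masses gives
\[
\Var(\nu^E)\le\E_{\nu^E}\|r-\bar r\|^2\le2\tau\,\E_{\nu^E}\log\frac1{\nu(r)}\le2\tau(\iota+\log|\cR|).
\]
Also $\Var(\nu^E)\le1/4$. By~\eqref{eq:kl-sample}, the mutual information $I_E$ between $r\sim\nu^E$ and $\cD$ is at most $\frac83(\iota+\beta)$.

Let $\nu^E_t$ be the posterior after $t$ samples, and let $m_t$ be its mean. Then $\E\,\kl{\nu^E_t}\nu\le\iota+I_E$, and the next sample has conditional law $P_{m_t}$. The chain rule, \eqref{eq:kl-sample} and~\eqref{eq:transport} give
\[
\kl{P_E}{P_{\bar r}^{\otimes n}}\le\frac43\sum_{t=0}^{n-1}\E\|m_t-\bar r\|^2\le\frac83n\tau(\iota+I_E)\le10n\tau(\iota+\beta).
\]
This also holds for $E=\cR$. Since $\mathsf H^2\le\mathsf{KL}$, the triangle inequality for $\mathsf H$ yields $\mathsf H^2(P_E,P_\cR)\le40n\tau(\iota+\beta)$. Now $dP_E/dP_\cR=\nu(E|\cD)/\nu(E)$ and $(1-2^{-1/2})^{-2}\le12$. Markov's inequality gives
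\begin{equation}\label{eq:survive}
P_\cR\big(\nu(E|\cD)<\nu(E)/2\big)\le480\,n\tau(\iota+\beta).
\end{equation}

\paragraph{Step 2: All tails survive.}
Fix $(s,a)$, and regard $p=\pi_r(a|s)$ as a random variable under $\nu$. For $j=1,\dots,\iota$, take the smallest set of the form $\{p\ge t\}$ with mass at least $2^{-j}$, and the smallest such set of the form $\{p\le t\}$. Let $\cG_{s,a}$ be the event that all these $2\iota$ sets keep at least half of their mass under the posterior. By~\eqref{eq:survive}, it fails with probability at most $960\kappa$.

An upper or lower tail $E$ with $2^{-j}\le\nu(E)\le2^{1-j}$ contains the $j$th set of its kind. So on $\cG_{s,a}$, every tail satisfies $\nu(E|\cD)\ge(\nu(E)-2^{-\iota})/4$.

Let $\ell\ge0$ be a function of $p$ that is nonincreasing up to some point and nondecreasing afterwards. Each set $\{\ell>u\}$ is a disjoint union of at most two tails. Integrating over $u$, we find that on $\cG_{s,a}$, simultaneously for all such $\ell$,
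\begin{equation}\label{eq:valley}
\E[\ell(p)\,|\,\cD]\ge\tfrac14\E_\nu[\ell(p)]-2^{-\iota-1}\max\ell,
\end{equation}
where the maximum is over the support of $p$.

\paragraph{Step 3: Part (a).}
Let $\hat\pi$ be the learner's output. Apply~\eqref{eq:valley} to $\ell(p)=(\sqrt{\hat\pi(a|s)}-\sqrt p)^2\le1$. Each $\cG_{s,a}$ has probability at least $1/2$. Put $V=\sum_{s,a}\rho(s)\Var_\nu\big(\sqrt{\pi_r(a|s)}\big)$. By~\eqref{eq:subopt} and $\mathsf{KL}\ge\mathsf H^2$, the Bayes risk is at least $V/(8\eta)-2^{-\iota}A/\eta$.

For rewards $r,r'$ with values in $[0,1]$, we have $\pi_{r'}\le e^{2\eta}\pi_r$. For independent $r,r'\sim\nu$, Lemma~\ref{lem:standard}(b) therefore gives
\begin{equation}\label{eq:gap-var}
\gap(\nu)\le\E\,\subopt_r(\pi_{r'})\le4(1+\eta)V/\eta.
\end{equation}
So the Bayes risk is at least $\epsilon/(32(1+\eta))-\epsilon/(64(1+\eta))$.

\paragraph{Step 4: Part (b).}
The Bayes rule is $\hat\pi=\pi_{\E[r|\cD]}$, so $\hat\pi\le e^{2\eta}\pi_r$. For $x=\hat\pi(a|s)$, apply~\eqref{eq:valley} to
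\[
\ell(p)=x\log(x/p)-x+p\le2\eta x+1.
\]
These functions sum over $a$ to $\kl{\hat\pi(\cdot|s)}{\pi_r(\cdot|s)}$. The event $\bigcap_a\cG_{s,a}$ has probability at least $1/2$. On it, the posterior loss at $s$ is at least
\[
\frac1{4\eta}\min_\pi\E_\nu\kl{\pi(\cdot|s)}{\pi_r(\cdot|s)}-2^{-\iota-1}(2+A/\eta).
\]
Off it, the loss is nonnegative. Averaging over $s$ shows that the Bayes risk is at least $\epsilon/8-\epsilon/64\ge\epsilon/10$. \qed

\subsection{Proof of Proposition~\ref{prop:ends}}

(a) Let $r_0$ have a $\tau$-sub-Gaussian law, with $\tau=1/(6n)$. Draw a dataset $\cD_j$ from $P_{r_j}^{\otimes n}$ and set $r_{j+1}=\E[r_j|\cD_j]$. The law $\mu_j$ of $r_j$ is a prior on $\cR$ by convexity, and it is $\tau$-sub-Gaussian by Jensen's inequality. By~\eqref{eq:transport} and~\eqref{eq:kl-sample},
\[
\Var(\mu_{j+1})\le2\tau I(r_j;\cD_j)\le\tfrac12\Var(\mu_j).
\]
With $\Phi(r)=J_r(\pi_r)$, the Bayes risk of $\mu_j$ equals $\E\Phi(r_j)-\E\Phi(r_{j+1})=\gap(\mu_j)-\gap(\mu_{j+1})$. It is at most $\fM_n(\cR)$. Lemma~\ref{lem:basic}(iii) and~\eqref{eq:kl-sample} give $\gap(\mu_{L-1})\le\fM_n(\cR)+\sqrt{n2^{-L}}$. Summing proves the claim.

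(b) Let the arms be $\{+,-\}\cup\{1,\dots,d\}$, where $d=A-2$. For a label $\zeta\in\{+,-\}$ and $w\in[0,1/2]^d$, let $r_{\zeta,w}$ equal $1$ at $\zeta$, $0$ at $-\zeta$, and $w_i$ at $i$. The regularizer never exceeds $0.01$. So playing $\zeta$ is $0.01$-optimal, and playing $-\zeta$ is $1.01$-optimal. Two rewards with opposite labels sum to at most $1$ pointwise, so the gaps of any policy under them sum to at least $0.98$.

Suppose a $\tau$-sub-Gaussian prior gives its less likely label probability $q$. Then $q/2\le\Var(r(+))\le\tau A$, so its gap is at most $0.01+2\tau A$. Hence $\sD(0.1)\lesssim A$ for every class of such rewards.

\emph{The class $\cR_1$.} It consists of $r_{+,w}$ with $w\equiv1/4$, and of all $r_{-,w}$ with $w\in\{0,1/2\}^d$. Draw a uniform label, and then a uniform reward with that label. By Hoeffding's lemma this prior is $A^{-1}$-sub-Gaussian, and its gap is at least $0.49$. So $\sD(0.1)\ge A$.

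Consider the statistic $\sum_{i<j}\mathbf 1\{a_i=a_j\notin\{+,-\}\}(y_i-\frac14)(y_j-\frac14)$. Its mean is $0$ under label $+$ and $\binom n2d/(16A^2)$ under label $-$. Its variance is $O(n^2/A+n^3/A^2)$. By Chebyshev's inequality, $O(\sqrt A)$ samples identify the label with probability $0.95$, which gives risk at most $0.1$.

\emph{The class $\cR_2$.} A Hamming ball of radius $d/10$ has at most $2^{0.47d}$ points. By the Gilbert--Varshamov bound, there is a linear code $\cC\subseteq\mathbb F_2^d$ with $|\cC|\le2^{d/2}$ whose dual has distance at least $d/10$. By counting, some coset $\cC'$ is at distance more than $d/10$ from $\cC$. Let
\[
\cR_2=\{r_{+,w/2}:w\in\cC\}\cup\{r_{-,w/2}:w\in\cC'\}.
\]
Under the uniform law on either coset, any set of fewer than $d/10$ coordinates is uniformly distributed. For $n<d/10$, neither arm $\pm$ is sampled with probability at least $0.8$. On that event the data are independent of the label. So $\fM_n(\cR_2)\ge0.39$, and Theorem~\ref{thm:upper} gives $\sD(0.1)=\tilde\Omega(A)$.

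In both classes, rewards with opposite labels are at squared distance at least $1/40>(2/13)^2$. This proves the last claim. \qed

\subsection{Proof of Theorem~\ref{thm:fat-lower}}

Choose $\gamma\ge\gamma_n/2$ with $n\gamma^2\le C\,\fat(\gamma)$. Put $d=\lceil n\gamma^2/C\rceil\le n$, and fix $\gamma$-shattered points $z_1,\dots,z_d$ with levels $t_1,\dots,t_d$.

\paragraph{Step 1: A nearly exact hypercube.}
We adapt the counting argument of \citet{alon1997}. Take one function for each sign pattern, and round its value at $z_i$ towards $t_i$ to the grid $t_i+(\gamma/n)\mathbb Z$. This preserves the margin $\gamma$. We obtain $2^d$ vectors with distinct sign patterns. Each coordinate takes at most $K=\lfloor n/\gamma\rfloor+1$ values.

A \emph{cube} of a set $T$ of these vectors is an index set $\mathcal I$, with values $c_i^-<t_i<c_i^+$ for $i\in\mathcal I$, such that all $2^{|\mathcal I|}$ combinations of these values occur in $T$. Let $Q=3dK^2$. We claim that if $|T|\ge Q^j$, then $T$ has at least $2^j$ cubes.

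For $j=0$, take $\mathcal I=\emptyset$. For $j\ge1$, form at least $|T|/3$ disjoint pairs in $T$. Each pair has opposite signs at some coordinate. By the pigeonhole principle, there are $i$ and $c^-<t_i<c^+$ such that both sets $T_\pm=\{v\in T:v_i=c^\pm\}$ have size at least $Q^{j-1}$. The cubes of $T_+$ and $T_-$ do not use $i$, and they are cubes of $T$. Each cube common to both gives one more cube of $T$, by adding $i$. So $T$ has at least $2\cdot2^{j-1}$ cubes.

There are at most $(1+dK^2)^k\le Q^k$ cubes of dimension at most $k$, and a cube of dimension one exists. Take $j=\lfloor d/\log_2Q\rfloor$, and note that $\log Q\lesssim\log n$. We find a cube of dimension $k\gtrsim d/\log^2n$. Thus $c_i^+-c_i^-\ge2\gamma$, and each $\sigma\in\{\pm1\}^{\mathcal I}$ has some $f_\sigma\in\cF$ with $|f_\sigma(z_i)-c_i^{\sigma_i}|\le\gamma/n$ for all $i\in\mathcal I$.

\paragraph{Step 2: The hard problem.}
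Let $\Delta=\frac14\min\{\gamma,\sqrt{kC/n}\}$, so that $\Delta^2\gtrsim\gamma_n^2/\log^2n$. Take $\cS=\mathcal I$, a uniform $\rho$, and two arms with $\piref(1|s)=1/C$. Every policy then has concentrability at most $C$.

Arm $1$ has feature $z_s$ and scale $2\Delta/(c_s^+-c_s^-)\le1$. We choose its offset so that $c_s^\pm$ is mapped to $1/2\pm\Delta$. Arm $2$ has scale $0$ and offset $1/2-\eta^{-1}\log(C-1)\ge0$. The reward $r_\sigma=r_{f_\sigma}$ then satisfies
\[
\big|r_\sigma(s,1)-\tfrac12-\sigma_s\Delta\big|\le\Delta/n,\qquad
\log\frac{\pi_{r_\sigma}(1|s)}{\pi_{r_\sigma}(2|s)}=\eta\big(r_\sigma(s,1)-\tfrac12\big).
\]
Let $\sigma,\sigma'$ differ only at $s$. Their log-odds at $s$ have opposite signs and magnitude at least $\eta\Delta/2$. Since $\kl\pi p+\kl\pi q\ge-2\log\sum\sqrt{pq}$, the two losses of any policy at $s$ sum to at least
\[
2\eta^{-1}\log\cosh(\eta\Delta/4)\gtrsim\psi(\Delta^2).
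\]
With standard Gaussian noise, the KL divergence between the two data laws is at most $\frac n2\big(9\Delta^2/(kC)+4\Delta^2/n^2\big)\le1$. By Lemma~\ref{lem:standard}(c), the two expected losses at $s$ sum to $\Omega(\psi(\Delta^2))$. Averaging over $s$ and $\sigma$ completes the proof. \qed

\section{Offline Bandits with Dependent Noise}\label{app:dependent}

\subsection{Problem Setup}

Fix the logged pairs $x_1,\dots,x_n$, and write $\br=(r(x_i))_{i\le n}$. The learner observes $\by=\br^*+\boldsymbol\varepsilon$. It knows only that $\E e^{u^\top\boldsymbol\varepsilon}\le e^{\sigma^2|u|^2/2}$ for all $u\in\RR^n$, where $|\cdot|$ is the Euclidean norm. An algorithm is a map from $\by$ to a possibly stochastic policy.

In this model the square root of Corollary~\ref{cor:main} does not appear in the lower bound. Let $\nu$ be $(\sigma^2/n)$-sub-Gaussian for the empirical inner product, and let $r,r'\sim\nu$ be independent. Then $\br'-\E\br'$ is an admissible noise, and it makes $\by$ symmetric in $r$ and $r'$. By the triangle inequality for $\mathsf H$ and~\eqref{eq:gap-var}, the risk is at least $\gap(\nu)/(8(1+\eta))$.

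To describe the exact threshold, call a finite set $V\subseteq\cR$ a \emph{conflict} if no policy is $\epsilon$-optimal for all of its members. A family $(U_r)_{r\in\cR}$ of compact convex subsets of $\RR^n$ containing $0$ is \emph{separating} if every conflict $V$ has a probability vector $\lambda$ and points $u_r\in U_r$ with
\[
\sum_{r\in V}\lambda_ru_r=0,\qquad\sum_{r\in V}\lambda_ru_r^\top\br\le-1.
\]
Let $\mathsf w(U)=\E\sup_{u\in U}u^\top g$, with $g\sim N(0,I_n)$, be the Gaussian width. Define $\sW(\epsilon)$ as the infimum of $\sup_r\mathsf w(U_r)$ over separating families, and as $\infty$ if there is none.

\begin{theorem}\label{thm:dependent}
There is a universal $c>0$ such that the following hold for every class, every set of logged pairs, all $\eta,\epsilon,\sigma>0$ and all $\delta\in(0,1)$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\sigma\sW(\epsilon)\le c/\sqrt{\log(2/\delta)}$, some algorithm is $\epsilon$-optimal with probability at least $1-\delta$ on every instance.
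\item If some algorithm is $\epsilon$-optimal with probability at least $3/4$ on every instance, then $\sigma\sW(\epsilon)\le3/2$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:dependent}}

(a) Take a nearly optimal separating family. Keep $r$ if $\max_{u\in U_r}u^\top(\by-\br)<1$. For any conflict, $\sum_r\lambda_ru_r^\top(\by-\br)\ge1$, so the survivors contain no conflict. By compactness, some policy is $\epsilon$-optimal for all survivors, and we output it. By Lemma~\ref{lem:talagrand}, $r^*$ survives with probability at least $1-\delta$.

(b) We use the duality between convex functions and martingale couplings \citep{strassen1965}. Fix $r$, and let $B$ be the set of $b\in\RR^n$ for which $\mathtt{Alg}(\br+b)$ is not $\epsilon$-optimal for $r$. Take $b_1,\dots,b_k\in B$, and let $\xi=\sigma g$. For vectors $u_j$ and functions $p_j\ge0$ with $\sum_jp_j\le1$, put
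\[
\Lambda(u,p)=\E\sum_jp_j(\xi)\big(1+u_j^\top(\xi-b_j)\big).
\]
The infimum over $u$ is $-\infty$ unless $\E[p_j(\xi)(\xi-b_j)]=0$ for all $j$. In that case, draw $J=j$ with probability $p_j(\xi)$, and $J=0$ otherwise. Then $\E[\xi|J]$ is an admissible noise by Jensen's inequality, and it equals $b_j$ on $\{J=j\}$. So $\Lambda=\Pr(J\ne0)\le1/4$.

The set of all $p$ is weakly compact in $L^2$. By Lemma~\ref{lem:minimax}, there is a $u$ for which the convex function
\[
\varphi(x)=\max\big\{0,\ \max_j\big(1+u_j^\top(x-b_j)\big)\big\}
\]
has $\E\varphi(\xi)\le1/3$. Then $\varphi(0)\le1/3$, so $u_j^\top b_j\ge2/3$. The vectors $v_j=u_j/(u_j^\top b_j)$ satisfy $v_j^\top b_j=1$ and $v_j^\top\xi\le1+\frac32\varphi(\xi)$. Hence $\sigma\,\mathsf w(\{0,v_1,\dots,v_k\})\le3/2$.

This also bounds each $|v_j|$ by $4/\sigma$. By Tychonoff's theorem, we can choose $v_b$ for all $b\in B$ at once, with $v_b^\top b=1$ and the same bound on the width of every finite subset. Let $U_r$ be the closed convex hull of these vectors and $0$. Then $\sigma\,\mathsf w(U_r)\le3/2$.

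It remains to show that this family is separating. Let $V$ be a conflict, and let $K$ be the convex hull of $\{(u,-u^\top\br):r\in V,\ u\in U_r\}$. For every $\by$, the policy $\mathtt{Alg}(\by)$ fails for some $r\in V$. So $\max_{(u,t)\in K}(u^\top\by+t)\ge1$ for every $\by$. By Lemma~\ref{lem:minimax}, $K$ contains a point $(0,t)$ with $t\ge1$, which gives the required $\lambda$ and $u_r$. \qed

\section{Auxiliary Lemmas}

\begin{lemma}[Standard divergence inequalities]\label{lem:standard}
Let $P,Q$ be probability measures.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item (Gibbs variational principle.) $\E_Pf-\kl PQ\le\log\E_Qe^f$, with equality if $dP\propto e^fdQ$.
\item $\mathsf H^2(P,Q)\le\kl PQ$. If $P\le MQ$, then $\kl PQ\le(2+\log M)\,\mathsf H^2(P,Q)$ \citep{birge1998}.
\item (Bretagnolle--Huber.) $\int\min\{dP,dQ\}\ge\frac12e^{-\kl PQ}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[\citealp{fan1953}]\label{lem:minimax}
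Let $X$ be a compact convex set and $Y$ a convex set. If $f:X\times Y\to\RR$ is convex and lower semicontinuous in $x$, and concave in $y$, then $\min_x\sup_yf=\sup_y\min_xf$.
\end{lemma}

\begin{lemma}[\citealp{alon1997}]\label{lem:alon}
Let $\cF\subseteq[0,1]^\cZ$ have $\fat(\gamma)=d\ge1$. If $N$ of its members are pairwise more than $8\gamma$ apart in the supremum norm on $M$ given points, then $\log N\lesssim d\log^2(2M/\gamma)$.
\end{lemma}

\begin{lemma}[Talagrand's comparison theorem; {\citealp[Section~8.6]{vershynin2018}}]\label{lem:talagrand}
Let $\boldsymbol\varepsilon$ be as in Appendix~\ref{app:dependent}, and let $U\subseteq\RR^n$ be a bounded set containing $0$. With probability at least $1-\delta$, we have $\sup_{u\in U}u^\top\boldsymbol\varepsilon\lesssim\sigma\,\mathsf w(U)\sqrt{\log(2/\delta)}$.
\end{lemma}

\end{document}
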